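# Global convergence of asynchronous nonlinear multisplitting methods

Claude

*Autonomous unpublished manuscript*

The local convergence theorem of Szyld and Xu for asynchronous nonlinear multisplittings is given a global counterpart. For globally Lipschitz iteration maps on $\mathbb R^n$, a nonlinear analogue $\varrho$ of their spectral radius is introduced. If $\varrho<1$, the method converges from every initial vector, with a convergence factor of at most $\varrho^{1/n}$ per epoch, and this exponent is optimal. If $\varrho>1$, convergence fails for a suitable constant shift of the maps, componentwise delays, and errors tending to zero. For smooth isotone maps, $\varrho$ is the supremum of the local spectral radii. In addition, a necessary and sufficient condition on a continuous nonlinearity $\Phi$ is given for overlapping block methods to converge globally on $Ax+\Phi(x)=c$, for all $c$ and all Stieltjes matrices $A$ of any order. Several cases in which the conditions can be verified are discussed.

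**Keywords:** nonlinear multisplittings, asynchronous iterations, global convergence, overlap

**AMS subject classification:** 65H10, 65Y05

## 1. Introduction

We are concerned with parallel iterative methods for a system

$$F(x)=0,\qquad F=(f_1,\dots,f_n)^{\mathrm T}:\mathbb R^n\to\mathbb R^n. \tag{1}$$

Frommer [11] carried the multisplittings of O'Leary and White [18] over to such systems. Processor $l$ applies a map $T_l$, and the results are combined using diagonal weighting matrices $E_l$. Szyld and Xu [21] removed the synchronization from these methods. They showed that a solution $x^*$ is a point of attraction if $\rho(R(x^*))<1$, where $\rho$ is the spectral radius and

$$R(x)=\sum_{l=1}^L E_l\,\bigl|T_l'(x)\bigr|; \tag{2}$$

see [21, theorem 4.3 and lemma 4.5]. Like the condition of Chazan and Miranker [7] for linear systems, this one does not refer to any norm. It says nothing, however, about initial vectors far from $x^*$.

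The standard global results require more structure. They assume contraction in a fixed vectorial or weighted maximum norm [1,3,10], generalized diagonal dominance [12], or an M-function [9,20]; see the survey [13]. For mildly nonlinear systems $Ax+\Phi(x)=c$, one usually takes $\Phi$ diagonal and isotone, or dominated by a constant Lipschitz matrix [2,19]. On the abstract side, Bertsekas [5] derived convergence from the existence of nested product sets, and Tsitsiklis [22] studied the necessity of conditions of this kind. These results leave the sets to be found for each problem. We use nested sets too, but we construct them from inequalities which involve one box at a time and do not refer to the solution.

We answer two questions. The first is which quantity takes the place of $\rho(R(x^*))$ in a global theory. The natural guess is $\sup_x\rho(R(x))$, in the spirit of a question of LaSalle [16], but it fails in general. For globally Lipschitz maps the answer is a number $\varrho$ which we call the box radius. The value $\varrho=1$ is the threshold for global convergence which persists under constant shifts of the maps, componentwise delays, and vanishing errors. Below the threshold, the worst convergence factor is $\varrho^{1/n}$. We also show that the natural guess is right when the maps are smooth and either isotone or additively separable.

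The second question is which nonlinearities can be coupled to an arbitrary Stieltjes matrix without losing global convergence of the overlapping block methods. We show that they are exactly the maps which we call box monotone. Only continuity is assumed here, and the necessity holds for the error-free iteration of [21] with bounded delays. The condition is preserved by sums, so it can be checked term by term.

The plan of the paper is the following. The methods are described in section 2. The two questions are answered in sections 3 and 4, respectively. In section 5 we verify the conditions for several classes of problems, including some with neither a common scaling nor a fixed sign pattern. Section 6 contains two examples in which $F'(x)$ is an H-matrix everywhere and global convergence fails.

## 2. Asynchronous nonlinear multisplitting methods

**Definition 2.1** [11]. A nonlinear multisplitting of $F$ consists of maps $\widehat F_l:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ with $\widehat F_l(x,x)=F(x)$, and of nonnegative diagonal matrices $E_l$ with $\sum_l E_l=I$, where $l=1,\dots,L$.

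The vector $T_l(x)$ is the solution $y$ of $\widehat F_l(x,y)=0$, or an approximation to it, such as a Newton or SOR step [21]. We write $T_{l,i}$ for the components of $T_l$ and $E_{l,i}$ for the diagonal entries of $E_l$. Inequalities and absolute values are taken entrywise, and $e=(1,\dots,1)^{\mathrm T}$.

Starting from $x^{l,0}=x^0$, the asynchronous nonlinear multisplitting (ANM) method computes, for $k=1,2,\dots$,

$$z^k_i=\sum_{j=1}^L E_{j,i}\,x_i^{j,\,r(i,j,k)},\qquad 
x^{l,k}=\begin{cases}T_l(z^k)+d^{l,k}, & l\in J_k,\\ x^{l,k-1}, & l\notin J_k.\end{cases} \tag{3}$$

The sets $J_k\subseteq\{1,\dots,L\}$ and the integers $r(i,j,k)$ form a *schedule*. They are subject to the usual requirements:

(i) $0\le r(i,j,k)\le k-1$;

(ii) $r(i,j,k)\to\infty$ as $k\to\infty$;

(iii) each $l$ belongs to infinitely many $J_k$.

The delays are *bounded* if $k-r(i,j,k)$ is bounded. The errors $d^{l,k}$ are zero unless we say otherwise, and they are called *vanishing* if they tend to zero. The model of [21] is the case in which there are no errors and $r$ does not depend on $i$. We say that (3) converges if each sequence $x^{l,k}$ does, and we put $x^k=\sum_lE_lx^{l,k}$.

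Progress is measured in epochs. Let $k_0=0$. Let $k_{p+1}$ be the least integer greater than $k_p$ such that every $x^{l,k}$ with $k\ge k_{p+1}$ was computed at a step $s$ with $r(i,j,s)\ge k_p$ for all $i,j$. It exists by (ii) and (iii). For the synchronous method, $k_p=p$.

The most important multisplittings are the *block methods*. Here $S_1,\dots,S_L$ are possibly overlapping sets covering $\{1,\dots,n\}$, one has $E_{l,i}=0$ for $i\notin S_l$, and $y=T_l(z)$ is defined by

$$f_i(y)=0\quad(i\in S_l),\qquad y_i=z_i\quad(i\notin S_l). \tag{4}$$

The method is *well defined* if (4) always has exactly one solution. The *point method* is the case $L=n$, $S_l=\{l\}$.

To measure the overlap, draw an arc from $i$ to $j\neq i$ if $f_i$ depends on $x_j$. A block method has *depth* $\sigma$ if, whenever $E_{l,i}>0$, all indices reachable from $i$ by fewer than $\sigma$ arcs lie in $S_l$. Every block method has depth 1. Enlarging each set by $\sigma-1$ layers, with the weights unchanged, gives depth $\sigma$.

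Finally, a *box* is a set $X=[a,b]=\prod_iX_i$, with $X_i=[a_i,b_i]$ and $a\le b$. Its vector of widths is $w(X)=b-a$.

## 3. Global convergence

In this section the $T_l$ are arbitrary maps which satisfy, for some $K>0$,

$$\|T_l(x)-T_l(y)\|_\infty\le K\|x-y\|_\infty,\qquad x,y\in\mathbb R^n. \tag{5}$$

For a box $X$, each set $T_{l,i}(X)$ is a compact interval. Let $\mathcal T(X)$ be the box whose $i$th side is $\sum_lE_{l,i}T_{l,i}(X)$, and let $W(X)=w(\mathcal T(X))$. Thus

$$W_i(X)=\sum_{l=1}^LE_{l,i}\Bigl(\max_XT_{l,i}-\min_XT_{l,i}\Bigr).$$

Clearly $X\subseteq Y$ implies $\mathcal T(X)\subseteq\mathcal T(Y)$.

**Definition 3.1.** The *box radius* of the multisplitting is

$$\varrho=\sup_{X:\ w(X)\ne0}\ \ \min_{i:\ w_i(X)>0}\ \frac{W_i(X)}{w_i(X)}.$$

For affine maps we have $W(X)=Rw(X)$, and $\varrho=\rho(R)$ by the Collatz–Wielandt formula. In general, $\varrho<1$ asks only that *one* side of each box be shortened, and that side may depend on the box. A related requirement appears in the small gain theorem of [8]. The next lemma shows that the shortened side can be chosen comparable to the longest one.

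**Lemma 3.2.** Let (5) hold and let $\gamma>\varrho$. Put $\varepsilon=\min\{1,(\gamma-\varrho)/K\}$ and $\kappa=\varepsilon^{n-1}$. Then every box $X$ has an index $i$ such that

$$w_i(X)\ge\kappa\|w(X)\|_\infty\quad\text{and}\quad W_i(X)\le\gamma\, w_i(X).$$

*Proof.* We may assume that $w=w(X)\ne0$ and $w_1\ge\dots\ge w_n$. Put $w_{n+1}=0$, and let $m$ be the first index with $w_{m+1}\le\varepsilon w_m$. Then $w_m\ge\kappa w_1>0$.

Let $Y$ be obtained from $X$ by replacing the sides $X_{m+1},\dots,X_n$ by their midpoints. By definition 3.1 there is an $i\le m$ with $W_i(Y)\le\varrho w_i$. Each point of $X$ lies within $\varepsilon w_m/2$ of $Y$. Hence $W_i(X)\le W_i(Y)+K\varepsilon w_m\le\gamma w_i$. □

We can now state our first main result.

**Theorem 3.3.** Let (5) hold, and let $T=\sum_lE_lT_l$.

(a) If $\varrho<1$, then $T$ has exactly one fixed point $x^*$. For every $x^0$, every schedule, and all vanishing errors, we have $x^{l,k}\to T_l(x^*)$ and $x^k\to x^*$. If there are no errors, then for each $\gamma\in(\varrho,1)$, with $\kappa$ as in lemma 3.2,

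$$\|x^k-x^*\|_\infty\le\frac{2\,\gamma^{p/n}}{\kappa^2\gamma(1-\gamma)}\,\max_l\|T_l(x^0)-x^0\|_\infty,\qquad k\ge k_p. \tag{6}$$

(b) If $\varrho>1$, there is a vector $c$ with the following property. For every $x^0$ there are a schedule and vanishing errors for which (3), with $T_l+c$ in place of $T_l$, does not converge.

*Proof.* (a) We first confine the iterates to a box. Let $\eta$ be the supremum of the numbers $\|T_l(x^0)-x^0\|_\infty$ and $\|d^{l,k}\|_\infty$. Define

$$Y^0=\{x^0\},\qquad Y^{m+1}=\mathcal T(Y^m)+[-\eta,\eta]^n .$$

Since $Y^0\subseteq Y^1$, these boxes increase. Therefore $w(Y^m)\le W(Y^m)+2\eta e$. Using the index given by lemma 3.2, we get

$$\|w(Y^m)\|_\infty\le\frac{2\eta}{\kappa(1-\gamma)}. \tag{7}$$

The closure $X^0$ of the union of the $Y^m$ is thus a box. It satisfies (7) and, by continuity, $\mathcal T(X^0)+[-\eta,\eta]^n\subseteq X^0$. By induction on $k$, each $x^{l,k}$ lies within $\eta$ of $T_l(X^0)$, and all $z^k$ and $x^k$ lie in $X^0$.

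Let $Z$ be the box with sides $[\liminf_k z_i^k,\ \limsup_k z_i^k]$. The distance from $z^k$ to $Z$ tends to zero. By (iii), so does the distance from $x^{l,k}$ to $T_l(Z)$. By (ii), so does the distance from $z^k$ to $\mathcal T(Z)$. Hence $Z\subseteq\mathcal T(Z)$ and $W(Z)\ge w(Z)$.

Since $\varrho<1$, the box $Z$ is a single point $x^*$, and $T(x^*)=x^*$. This gives the stated limits. The box spanned by any two fixed points of $T$ is also contained in its image under $\mathcal T$, so the fixed point is unique.

Suppose now that there are no errors, and put $X^{p+1}=\mathcal T(X^p)$. These boxes decrease and contain $x^*$. If all inputs $z^s$ formed from data of index at least $k_p$ lie in $X^p$, then $x^{l,k}\in T_l(X^p)$ for $k\ge k_{p+1}$. Consequently all inputs formed from data of index at least $k_{p+1}$ lie in $X^{p+1}$. By induction we obtain $x^k\in X^p$ for $k\ge k_p$.

It remains to estimate the vectors $w^p=w(X^p)$, which decrease with $p$. Let $p\ge1$, and apply lemma 3.2 to each of $X^0,\dots,X^{p-1}$. Some index $i$ is selected at least $p/n$ times, and each time the $i$th width is multiplied by at most $\gamma$. If $X^m$ is the last box for which $i$ is selected, then

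$$\kappa\|w^p\|_\infty\le\kappa\|w^m\|_\infty\le w_i^m\le\gamma^{p/n-1}\|w^0\|_\infty .$$

Together with (7), this proves (6).

(b) There is a box $X$ with $W(X)\ge w(X)\ne0$. Choose $c$ so that $X\subseteq\mathcal T(X)+c$, and rename $T_l+c$ as $T_l$. Then $X\subseteq\mathcal T(X)$. Take finite sets $V_0\subseteq V_1\subseteq\dots\subseteq X$ such that every point of $X$ lies within $2^{-m}$ of $V_m$.

The iteration proceeds in stages $m=0,1,\dots$. Stage $m$ has one step $k$ for each $v\in V_m$. At that step all processors are updated, and we choose $d^{l,k}=T_l(v)-T_l(z^k)$, so that $x^{l,k}=T_l(v)$. In stage 0 we take $z^k=x^0$.

In stage $m+1$ we write

$$v_i=\sum_lE_{l,i}T_{l,i}(y^{l,i}),\qquad y^{l,i}\in X,$$

which is possible because $X\subseteq\mathcal T(X)$. We let $r(i,l,k)$ be the step of stage $m$ which belongs to a point of $V_m$ nearest to $y^{l,i}$. Then $\|z^k-v\|_\infty\le K2^{-m}$, and so $\|d^{l,k}\|_\infty\le K^22^{-m}$.

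Thus (i)–(iii) hold and the errors vanish. Since $W(X)\neq0$, some $T_l$ is not constant on $X$, and hence not constant on some $V_m$. For this $l$, the sequence $x^{l,k}$ takes two different values infinitely often. □

Some comments are in order. A zero of $F$ which is fixed by every $T_l$ is fixed by $T$, so it is the limit in (a). Adding a constant to the maps does not change $\varrho$. The theorem therefore identifies $\varrho=1$ as the threshold for convergence under all shifts, schedules and vanishing errors. It does not decide the case $\varrho=1$ itself.

If all $T_l$ have Lipschitz constant $\gamma$ in one norm $\max_i|x_i|/v_i$, then $\varrho\le\gamma$, as one sees by taking the index which maximizes $w_i/v_i$. In that situation the error decreases like $\gamma^p$. The slower rate in (6) is nevertheless the true one in general, even for the synchronous method.

**Example 3.4.** Let $n\ge2$ and $0<\theta<\gamma<1$. Define a continuous function $h$ as follows. It vanishes on $(-\infty,0]$. For each integer $m$, it equals $\theta^{m+1}$ on $[\theta^{m+1},\theta^{m+1}/\gamma]$ and is affine on $[\theta^{m+1}/\gamma,\theta^m]$. Then $h$ is nondecreasing and Lipschitz. Put $h_1=\theta h$ and $h_i=h$ for $i\ge2$. With indices modulo $n$, let

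$$T_{l,i}(x)=G_i(x)=\max\{\gamma x_i,\ h_i(x_{i-1})\}\qquad\text{for all }l.$$

We claim that $\varrho\le\gamma$. Otherwise there is a box $[a,b]$ with $w\neq0$ such that $G_i(b)-G_i(a)>\gamma w_i$ whenever $w_i>0$. For such an $i$,

$$h_i(b_{i-1})>\gamma b_i\qquad\text{and}\qquad h_i(b_{i-1})>h_i(a_{i-1})\ge0. \tag{8}$$

In particular $w_{i-1}>0$, so (8) holds for all $i$. Define integers $m_i$ by $\theta^{m_i+1}<h(b_i)\le\theta^{m_i}$. The definition of $h$ gives $\gamma b_i>\theta^{m_i+1}$. Then (8) yields $m_1\le m_2\le\dots\le m_n<m_1$, which is impossible.

The fixed point is $0$. Since $h(\theta^m)=\theta^m$, the synchronous iterates starting at $e$ satisfy $x^{mn}\ge\theta^me$. As $\theta$ can be arbitrarily close to $\gamma$, the exponent $1/n$ in (6) cannot be increased.

## 4. Block methods and mildly nonlinear systems

For block methods one wants a condition on $F$ itself, valid for all sets $S_l$ and all weights. In this section we do not assume (5).

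Recall that the comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. The matrix $A$ is an H-matrix if $\langle A\rangle$ is a nonsingular M-matrix. A Stieltjes matrix is a symmetric positive definite matrix with nonpositive off-diagonal entries.

**Definition 4.1.** The *comparison function* of a continuous map $F$ assigns to each box $X=[a,b]$ the vector with components

$$\langle F\rangle_i(X)=\min_{x\in X,\ x_i=b_i}f_i(x)\;-\;\max_{x\in X,\ x_i=a_i}f_i(x).$$

We call $F$ *box monotone* if $w(X)^{\mathrm T}\langle F\rangle(X)\ge0$ for every box $X$.

If $F(x)=Ax-c$ and $A$ has a nonnegative diagonal, then $\langle F\rangle(X)=\langle A\rangle w(X)$. In general, $\langle F\rangle(X)$ depends continuously on $a$ and $b$, and $\langle F\rangle_i(X)\le0$ when $w_i=0$. Moreover,

$$\langle F+\widetilde F\rangle(X)\ge\langle F\rangle(X)+\langle\widetilde F\rangle(X). \tag{9}$$

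Box monotonicity is thus preserved by sums. It is also preserved when $F(x)$ is replaced by $DF(Dx+c)$, with $D$ nonsingular and diagonal, and when new variables are appended together with zero components.

**Theorem 4.2.** Let $F$ be continuous, let $q\in\{1,2\}$, and let $\mu>0$. Suppose that for every box $X$, with $w=w(X)$ and $0^0=1$,

$$\sum_{i=1}^nw_i^{\,q-1}\langle F\rangle_i(X)\ge\mu\|w\|_q^q. \tag{10}$$

Then $F$ has exactly one zero $x^*$. Every block method is well defined and converges to $x^*$, for every $x^0$ and every schedule. If, in addition, each $f_i$ has Lipschitz constant $\Lambda$ in the variable $x_i$, and the method has depth $\sigma$, then

$$\|x^k-x^*\|_q\le\frac{\|F(x^0)\|_q}{\mu}\Bigl(1-\frac\mu\Lambda\Bigr)^{\sigma p/q},\qquad k\ge k_p. \tag{11}$$

*Proof.* By (10) and Hölder's inequality, for $v\ge0$,

$$\langle F\rangle(X)\le v\quad\Longrightarrow\quad\|w(X)\|_q\le\|v\|_q/\mu. \tag{12}$$

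Applying (10) to segments parallel to the $i$th axis shows that $f_i-\mu x_i$ is nondecreasing in $x_i$. Hence, with the other variables fixed, the equation $f_i=0$ has a unique solution $x_i=G_i(x)$. The map $G$ is continuous, and $G_i$ does not depend on $x_i$.

Let $Y^0=\{x^0\}$, and let $Y^{m+1}$ be the smallest box containing $x^0$ and $G(Y^m)$. These boxes increase. Each of the two faces of $Y^{m+1}$ orthogonal to the $i$th axis contains either $x^0$ or a zero of $f_i$. Therefore $\langle F\rangle(Y^{m+1})\le|F(x^0)|$. By (12), the closure of the union of the $Y^m$ is a box $X^0$ with

$$x^0\in X^0,\qquad G(X^0)\subseteq X^0,\qquad\|w(X^0)\|_q\le\|F(x^0)\|_q/\mu. \tag{13}$$

Put $X^{m+1}=\prod_iG_i(X^m)$. These boxes decrease, and $G(X^m)\subseteq X^m$. By compactness, their intersection $Z$ satisfies $Z_i=G_i(Z)$. Both faces of $Z$ orthogonal to the $i$th axis therefore contain a zero of $f_i$. By (12), $Z$ is a single point $x^*$, and $F(x^*)=0$.

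Now consider (4) with $z\in X^m$. Since $G(X^m)\subseteq X^m$, the function $f_i$ is nonnegative on the upper $i$th face of $X^m$ and nonpositive on the lower one. By the Poincaré–Miranda theorem, (4) has a solution $y\in X^m$. As $x^0$ is arbitrary, (4) is solvable for every $z$. The box spanned by two solutions has $\langle F\rangle\le0$, so the solution is unique by (12). The same argument shows that $x^*$ is the only zero of $F$.

We have $y_i=G_i(y)$ for $i\in S_l$. By induction on $t$, it follows that $y_i\in X_i^{m+t}$ whenever all indices reachable from $i$ by fewer than $t$ arcs lie in $S_l$. In particular, $y_i\in X_i^{m+\sigma}$ whenever $E_{l,i}>0$. Intervals are convex, so all iterates stay in $X^0$. Induction over the epochs then gives $x^k\in X^{\sigma p}$ for $k\ge k_p$, and $x^{l,k}\in X^{\sigma p}$ for $k\ge k_{p+1}$. This proves convergence.

For the rate, write $X^m=[a,b]$, $w=w(X^m)$ and $w'=w(X^{m+1})$. For $x\in X^m$, the number $\Lambda(b_i-G_i(x))$ is at least the minimum of $f_i$ on the upper $i$th face. Similarly, $\Lambda(G_i(x)-a_i)$ is at least the minimum of $-f_i$ on the lower face. Hence $w'\le w-\langle F\rangle(X^m)/\Lambda$. Since also $0\le w'\le w$, we obtain from (10)

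$$\|w'\|_q^q\le\sum_iw_i^{\,q-1}w_i'\le\Bigl(1-\frac\mu\Lambda\Bigr)\|w\|_q^q .$$

Together with (13), this proves (11). □

The rate in (11) does not depend on $n$, on $L$, or on the weights. The proof also applies when (4) is solved approximately by $\nu\ge1$ nonlinear Gauss–Seidel sweeps starting at $z$. The induction on $t$ then runs over the sweeps, and $\sigma$ is replaced by $\min\{\sigma,\nu\}$.

We turn to mildly nonlinear systems

$$F(x)=Ax+\begin{bmatrix}\Phi(x_1,\dots,x_m)\\0\end{bmatrix}-c=0,\qquad A\in\mathbb R^{n\times n},\quad n\ge m. \tag{14}$$

Our second main result says that box monotonicity is exactly what is needed of $\Phi$. In spirit it resembles the converse passivity theorems of control theory; see, e.g., [15].

**Theorem 4.3.** Let $\Phi:\mathbb R^m\to\mathbb R^m$ be continuous, and let $\lambda\ge0$. The following statements are equivalent.

(a) The map $\Phi+\lambda I$ is box monotone.

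(b) For all $n\ge m$, all $c$, and all symmetric $A$ with positive diagonal and $\lambda_{\min}(\langle A\rangle)>\lambda$, the system (14) has exactly one solution. Every block method is well defined and converges to it, for every $x^0$ and every schedule.

(c) For all $n\ge m$, all $c$, and all Stieltjes matrices $A$ with $\lambda_{\min}(A)>\lambda$, the point method for (14) is well defined. It converges for every $x^0$ and every schedule with bounded delays.

*Proof.* If (a) holds, then (9) gives (10) with $q=2$ and $\mu=\lambda_{\min}(\langle A\rangle)-\lambda$. Thus (b) follows from theorem 4.2. Clearly (b) implies (c). We assume that (a) fails, and construct a system for which (c) fails.

It suffices to treat $\lambda=0$. Indeed, a counterexample for $\Phi+\lambda I$ with a Stieltjes matrix $A'$ is a system (14) for $\Phi$, with matrix $A'+\lambda\operatorname{diag}(I_m,0)$. Scaling the unknowns and the equations by $D=\operatorname{diag}(I_m,\tau I)$ does not affect convergence of the point method. The new matrix $DA'D+\lambda\operatorname{diag}(I_m,0)$ is Stieltjes, and its eigenvalues exceed $\lambda$ for large $\tau$.

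So let $w(X)^{\mathrm T}\langle\Phi\rangle(X)<0$. By continuity we may assume that all widths are positive. After a translation and a symmetric positive diagonal scaling, we may assume that $X=[-1,1]^m$. Then there are points $u^{i,+},u^{i,-}\in X$, with $i$th coordinates $+1$ and $-1$ respectively, and numbers $\beta_i,\psi_i$, such that

$$\Phi_i(u^{i,\pm})=\beta_i\pm\psi_i,\qquad\sum_{i=1}^m\psi_i<0 .$$

Let $V=\{\xi_0,\dots,\xi_N\}$, with $-1=\xi_0<\dots<\xi_N=1$, contain all coordinates of these points. For $0\le s\le N$ choose $u^{i,s}\in V^m$ with $i$th coordinate $\xi_s$, taking $u^{i,0}=u^{i,-}$ and $u^{i,N}=u^{i,+}$. For a large number $t$, put

$$\theta_{is}=(t-\psi_i)\xi_s+\Phi_i(u^{i,s})-\beta_i,\qquad g_{is}=\tfrac12(\theta_{is}-\theta_{i,s-1})\quad(s\ge1).$$

Then $\theta_{i0}=-t$, $\theta_{iN}=t$ and $\sum_sg_{is}=t$. Also, each $g_{is}\to\infty$ as $t\to\infty$.

With $N$ new unknowns $y_s$, consider the system

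$$\begin{aligned}\Phi_i(x)-\psi_ix_i+\sum_{s=1}^Ng_{is}(x_i-y_s)-\beta_i&=0,&& i=1,\dots,m,\\ \sum_{i=1}^mg_{is}(y_s-x_i)&=0,&& s=1,\dots,N.\end{aligned} \tag{15}$$

It has the form (14), with a symmetric matrix whose quadratic form is

$$\sum_{i,s}g_{is}(x_i-y_s)^2-\sum_i\psi_ix_i^2 .$$

The form $\sum_{i,s}(x_i-y_s)^2$ vanishes only on multiples of $e$, and $-\sum_i\psi_ix_i^2$ is positive at $e$. By compactness of the unit sphere, the matrix is positive definite for large $t$. We fix $t$ so that it is a Stieltjes matrix.

Write (15) as $H(v)=0$, where $v=(x,y)$. Let $V_j=V$ for the unknowns $x_i$, and $V_j=\{-1,1\}$ for the unknowns $y_s$. We claim that

$$\text{for all }j\text{ and }\xi\in V_j,\text{ there is }v\in\textstyle\prod_{j'}V_{j'}\text{ with }v_j=\xi\text{ and }H_j(v)=0. \tag{16}$$

For the unknowns $y_s$, take $v=\pm e$. For the unknown $x_i$ and the value $\xi_s$, take $x=u^{i,s}$, with $y_1=\dots=y_s=1$ and the remaining entries of $y$ equal to $-1$. Then

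$$\sum_{s'}g_{is'}y_{s'}=\tfrac12(\theta_{is}+t)-\tfrac12(t-\theta_{is})=\theta_{is},$$

so the $i$th equation holds. This proves (16).

By (16), once each $v_j$ has taken all the values in $V_j$, these values can be reproduced forever. It remains to produce them from a single initial vector. For each $j$ and each $\xi\in V_j$ we add one more unknown $\zeta_{j\xi}$, and consider

$$H_j(v)-\varepsilon\sum_{\xi\in V_j}\zeta_{j\xi}=0,\qquad\zeta_{j\xi}-\varepsilon(v_j-1)=0. \tag{17}$$

For small $\varepsilon>0$, this is again a system (14) with a Stieltjes matrix. If the point method for (17) is not well defined, then (c) fails. Otherwise, let $e^{j,\xi}$ be $e$ with its $j$th entry replaced by $\xi$, and start from

$$v^0=e,\qquad\zeta_{j\xi}^0=H_j(e^{j,\xi})/\varepsilon .$$

In the first round, update every $\zeta_{j\xi}$ using $v^0$. Each result is $0$. Then, for each pair $(j,\xi)$, update $v_j$ using $v^0$, the initial value $\zeta_{j\xi}^0$, and the value $0$ for the other unknowns $\zeta$. The result is $v_j=\xi$.

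Each later round uses only values computed in the preceding round. Update every $\zeta_{j\xi}$ using $v_j=1$, which gives $0$ again. Then, for each pair $(j,\xi)$, update $v_j$ using $\zeta=0$ and the vector provided by (16), which gives $\xi$ again.

All rounds have the same length, so this is a schedule with bounded delays. Each $v_j$ takes both values $\pm1$ in every round. Hence (c) fails. □

The iteration just constructed is of the form studied in [21]. It has no errors, and each processor owns one unknown. It does read values in an order different from the one in which they were computed, as (i)–(iii) permit. If $\Phi$ is globally Lipschitz, all scalar equations in (17) are uniquely solvable for large $t$, so the failure in (c) is a failure of convergence.

## 5. Monotone, convex and diagonally dominant cases

We now give classes of problems for which the hypotheses of sections 3 and 4 can be checked. We begin with cases in which the condition of [21], imposed uniformly at all points, is also the global condition.

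We use the following theorem of Gale and Nikaidô [14]. If a differentiable map $\Psi$ has a Jacobian with positive principal minors throughout $\mathbb R^n$, then $a\le b$ and $\Psi(b)\le\Psi(a)$ imply $a=b$.

**Theorem 5.1.** Let the $T_l$ be continuously differentiable and satisfy (5), and let $R(x)$ be as in (2).

(a) One always has $\varrho\ge\sup_x\rho(R(x))$.

(b) If there are continuously differentiable maps $B_l$ with $|T_l'(x)|\le B_l'(x)$ for all $x$, then $\varrho\le\sup_x\rho\bigl(\sum_lE_lB_l'(x)\bigr)$.

(c) If each function $T_{l,i}$ is isotone, antitone, or a sum of functions of one variable, then $\varrho=\sup_x\rho(R(x))$.

*Proof.* (a) Let $v\ge0$ be a Perron vector of $R(x)$. As $t\downarrow0$,

$$W([x,x+tv])=tR(x)v+o(t)=t\rho(R(x))v+o(t).$$

(b) The maps $B_l+T_l$ and $B_l-T_l$ are isotone, and $T_l$ is half their difference. Hence the oscillation of $T_l$ on $[a,b]$ is at most $B_l(b)-B_l(a)$. With $B=\sum_lE_lB_l$, this gives $W([a,b])\le B(b)-B(a)$.

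Let $\gamma>\sup_x\rho(B'(x))$. The Jacobian of $\Psi(x)=\gamma x-B(x)$ is a nonsingular M-matrix, so its principal minors are positive. If $\varrho>\gamma$, some box with $a\ne b$ has $W([a,b])\ge\gamma(b-a)$. Then $\Psi(b)\le\Psi(a)$, which contradicts the theorem just quoted.

(c) In the first two cases take $B_{l,i}=\pm T_{l,i}$. If $T_{l,i}(x)=\sum_jh_j(x_j)$, take $B_{l,i}(x)=\sum_j\int_0^{x_j}|h_j'(s)|\,ds$. Then $B_l'=|T_l'|$, and (a) and (b) apply. □

The isotone case includes multisplittings whose linearizations are weak regular at every point; cf. [21, theorem 5.1]. For such maps, convergence alone is close to the theory of M-functions [9,20]. The new information is the rate (6), obtained from the pointwise spectral radii without any common weight vector.

Next we look for box monotone maps. A symmetric positive semidefinite matrix of order two has a positive semidefinite comparison matrix. The following lemma is the nonlinear form of this fact.

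**Lemma 5.2.** The gradient of a continuously differentiable convex function $g:\mathbb R^2\to\mathbb R$ is box monotone.

*Proof.* By continuity and scaling, it suffices to consider the box $[0,1]^2$. Write $g_1,g_2$ for the partial derivatives. Let $\alpha,\beta,s,t\in[0,1]$, and put $P=(0,\alpha)$ and $Q=(1,\beta)$. We must show that $\phi_1+\phi_2\ge0$, where

$$\phi_1=g_1(Q)-g_1(P),\qquad\phi_2=g_2(t,1)-g_2(s,0).$$

This is clear if both numbers are nonnegative. Otherwise, exchanging the variables if necessary, assume that $\phi_1<0$. Reflecting the second variable if necessary, assume also that $\delta=\beta-\alpha\ge0$.

The point $(1-t)P+tQ$ lies at distance $(1-t)\delta$ below $(t,\beta)$. Three applications of convexity give

$$\begin{aligned}(1-t)g(P)+tg(Q)&\ge g\bigl((1-t)P+tQ\bigr)\\&\ge g(t,\beta)-(1-t)\delta\, g_2(t,\beta)\\&\ge g(Q)-(1-t)g_1(Q)-(1-t)\delta\, g_2(t,\beta).\end{aligned}$$

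It follows, for $t<1$ and by continuity for $t=1$, that

$$g_1(Q)+\delta\, g_2(t,\beta)\ge g(Q)-g(P).$$

The same argument, applied to $g(1-x_1,1-x_2)$, yields

$$g_1(P)+\delta\, g_2(s,\alpha)\le g(Q)-g(P).$$

We subtract, and use the fact that $g_2$ is nondecreasing in the second variable. This gives $\phi_1+\delta\phi_2\ge0$. Since $\phi_1<0$, we have $\phi_2>0$. Since $\delta\le1$, the lemma follows. □

Below, a map *acts on* a set of variables if it depends only on them and contributes only to the corresponding equations.

**Theorem 5.3.** Let $\Phi$ be a finite sum of maps, each acting on its own set of variables, and each of one of the following types:

(a) the gradient of a continuously differentiable convex function of at most two variables;

(b) a map $D\Psi(Dx)$, where $D$ is diagonal with entries $\pm1$, the map $\Psi$ is continuous, each $\Psi_i$ is nonincreasing in every $x_j$ with $j\ne i$, and $(x-y)^{\mathrm T}(\Psi(x)-\Psi(y))\ge0$ for all $x\ge y$.

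Then $\Phi$ is box monotone. In particular, statement (b) of theorem 4.3 holds with $\lambda=0$, and theorem 4.2 applies with $q=2$ to $F(x)=\mu x+\Phi(x)-c$ for every $\mu>0$.

*Proof.* Terms of type (a) are covered by lemma 5.2. For type (b) we have $\langle\Psi\rangle([a,b])=\Psi(b)-\Psi(a)$, so $\Psi$ is box monotone. The closure properties stated after definition 4.1 complete the proof. □

Thus all block methods converge globally when one minimizes a sum of differentiable convex functions of two variables plus a differentiable strongly convex function of each variable. For quadratic functions these are precisely the problems whose matrix is a symmetric H-matrix with positive diagonal; see [6]. For nonquadratic functions, asynchronous convergence has been obtained under diagonal dominance with a fixed scaling; see the discussion in [17, section 4].

No such scaling need exist. For example, take $0<\mu<1$ and

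$$\tfrac\mu2\|x\|_2^2+\log\cosh(x_1-2x_2)+\log\cosh(2x_1+x_2).$$

A scaling $v>0$ would have to satisfy both $(1+\mu)v_1\ge2v_2$ and $(1+\mu)v_2\ge2v_1$. The mixed derivative also changes sign, so the gradient is not an M-function.

Our last class is nonsymmetric. Diagonal dominance by rows is the classical hypothesis. For equations with pairwise interactions, dominance by columns is also enough.

**Theorem 5.4.** Let $n\ge2$ and $f_i(x)=\sum_{j\ne i}f_{ij}(x_i,x_j)$, where the $f_{ij}$ are continuously differentiable. Suppose that, for all $x$ and $i$,

$$\frac{\partial f_i}{\partial x_i}(x)-\sum_{j\ne i}\Bigl|\frac{\partial f_j}{\partial x_i}(x)\Bigr|\ge\mu>0 .$$

Then (10) holds with $q=1$, and theorem 4.2 applies.

*Proof.* Fix a box $X$. Let $u_{ij}$ be a primitive of the continuous function

$$u_{ij}'(s)=\min_{t\in X_j}\bigl(\partial_1f_{ij}(s,t)-|\partial_2f_{ji}(t,s)|\bigr).$$

The variables $x_j$, $j\neq i$, can be chosen independently. The hypothesis therefore gives $\sum_{j\ne i}u_{ij}'\ge\mu$. Hence the diagonal map with components $\sum_{j\ne i}u_{ij}(x_i)$ has comparison function at least $\mu w(X)$.

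The rest of $F$ is the sum, over $i<j$, of the maps $(g,\tilde g)=(f_{ij}-u_{ij},\,f_{ji}-u_{ji})$ acting on $(x_i,x_j)$. By the choice of the $u_{ij}$, the function $h^+=g+\tilde g$ is nondecreasing in both variables on $X_i\times X_j$. The function $h^-=g-\tilde g$ is nondecreasing in $x_i$ and nonincreasing in $x_j$.

Let $P,Q,U,V$ be any points on the left, right, lower and upper sides of this rectangle, respectively. Then

$$\begin{aligned}2\bigl[g(Q)-g(P)+\tilde g(V)-\tilde g(U)\bigr]={}&[h^+(Q)-h^+(U)]+[h^+(V)-h^+(P)]\\&+[h^-(Q)-h^-(V)]+[h^-(U)-h^-(P)],\end{aligned}$$

and each bracket on the right is nonnegative. So the two components of the comparison function of $(g,\tilde g)$ have a nonnegative sum. The result follows from (9). □

## 6. Two examples

By [21, section 5], the block methods converge locally if $F'(x^*)$ is an H-matrix. We show that they need not converge globally, even when $F'(x)$ is an H-matrix for every $x$. In the first example, overlap leads to a wrong limit under every schedule.

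**Example 6.1.** Let $\beta:\mathbb R\to[0,1]$ be smooth, with $\beta(t)=0$ for $t\le0.6$ and $\beta(t)=1$ for $t\ge0.8$. With indices modulo 3, let

$$F(x)=x-G(x),\qquad G_i(x)=\beta(1-x_{i+1})\,\beta(x_{i+2}).$$

This is a smooth version of a Boolean map studied for another purpose in [4].

The supports of $G_1,G_2,G_3$ are disjoint. Hence $G'(x)$ has at most one nonzero row, and its diagonal is zero. It follows that $\rho(|G'(x)|)=0$ and that $F'(x)$ is an H-matrix for all $x$. A zero of $F$ has at most one nonzero component, while $G_i(x)\neq0$ requires $x_{i+2}\neq0$. Thus the only zero is $0$.

Take $S_l=\{l,l+1\}$ and $E_{l,l}=1$. The unique solution of (4) has $y_l=\beta(z_{l+2})$ and $y_{l+1}=0$. If $x^0\ge0.8e$, then $x^k=e$ for all $k\ge k_1$, whatever the schedule. But $F(e)=e\ne0$.

The choice $T_l=G$ shows that theorem 5.1(c) needs its hypothesis. Here $\rho(R(x))=0$ for all $x$. On the other hand, $G$ permutes the three unit vectors cyclically, so the box $[0,e]$ gives $\varrho\ge1$.

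The second example shows that two variables cannot be replaced by three in theorem 5.3(a), even if all Hessians are H-matrices.

**Example 6.2.** Let $\xi_1=(4,1,1)^{\mathrm T}$, $\xi_2=(1,4,1)^{\mathrm T}$ and $\xi_3=(1,1,4)^{\mathrm T}$. Let $F=\nabla g$, where

$$g(x)=\frac12\sum_{i<j}(x_i+x_j)^2+\varepsilon\Bigl(\frac8\pi\|x\|_2^2+\sum_{m=1}^3\cos(\xi_m^{\mathrm T}x)\Bigr).$$

For small $\varepsilon>0$ all entries of $F'(x)$ are positive, and $\langle F'(x)\rangle=3I-ee^{\mathrm T}+\varepsilon C(x)$ with $C(x)$ bounded. Since $2\|\xi_m\|_2^2=(e^{\mathrm T}\xi_m)^2$, the cosines do not contribute to $e^{\mathrm T}C(x)e$, which equals $48/\pi$.

The matrix $3I-ee^{\mathrm T}$ is positive semidefinite, and its kernel is spanned by $e$. Therefore $\langle F'(x)\rangle$ is uniformly positive definite for small $\varepsilon$. In particular, $g$ is strongly convex and every Hessian is an H-matrix.

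At $x=\frac\pi4(1,-1,-1)^{\mathrm T}$ we have

$$f_1(x)=\varepsilon\bigl(4-4\sin\tfrac\pi2+2\sin\pi\bigr)=0 .$$

The function $g$ is even and is invariant under permutations of the variables. Consequently the synchronous point method, started at $\frac\pi4e$, alternates between $\frac\pi4e$ and $-\frac\pi4e$.
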